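# THE SEPARATION MODULUS OF V-Č CLASSES: A POISSON SAMPLING APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for a Vapnik-Červonenkis class of functions involves the class as a metric space. We ask what the dimension of the class says about that space. For $1\le p\le2$, a class of dimension $v$ in $L_p(P)$ has a random partition into cells of diameter at most $\Delta$ which separates two functions at distance $\varepsilon$ with probability at most $Cv^{1/p}\varepsilon/\Delta$. Here $C$ is absolute, $P$ and $\Delta$ are arbitrary, no envelope condition is needed, and the order in $v$ is optimal. For fixed finite $p>2$ the optimal order is $v^{1/2}$. More generally, an arbitrary class has such partitions, uniformly in $P$, if and only if a scale-invariant shattering dimension is finite. For $p\le2$ that dimension determines the best constant up to a logarithmic factor, which cannot be removed. We give applications to Lipschitz extension and to the Gaussian limits of centered classes.

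*Key words and phrases:* Lipschitz extension; majorizing measure; random partition; Vapnik-Červonenkis classes.

## 1 Introduction and preliminaries

Alexander (1987) found the exact conditions under which a Vapnik-Červonenkis (V-Č) class of functions satisfies the central limit theorem. Romo (1993) expressed them as a tail condition on the envelope and a majorizing measure condition on the class, viewed as a metric space. The second condition is the one that governs an arbitrary Gaussian process, so one may ask how arbitrary that metric space can be when the V-Č dimension is given. The classical entropy bounds do not decide this, because they are relative to the $L_2$ norm of the envelope, which the theorem allows to be infinite.

We show that the dimension controls a different invariant, the separation modulus, and we find the sharp bound (Theorem 3.1). We also determine all classes, V-Č or not, whose separation modulus is bounded uniformly in the underlying law (Theorem 3.2).

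Throughout, $P$ is a probability on a countably generated measurable space $(S,\mathcal S)$, and $\mathcal F$ is a class of measurable real functions on $S$. We fix $1\le p<\infty$, denote the seminorm of $\mathcal L_p(P)$ by $\|\cdot\|$, and put
$$\rho_p(f,g)=\rho_p^P(f,g)=\|f-g\|,\qquad \gamma=\max\{1/p,\,1/2\}.$$
The letters $c,C$ stand for positive absolute constants. Constants with subscript $p$ depend only on $p$, and can be taken the same for all $p\in[1,2]$. The total mass of $|\mu-\nu|$ is written $\|\mu-\nu\|_{TV}$.

We first recall the theorem that prompts the question. V-Č classes are defined in Section 2, and $F^*$ is the measurable cover of $F=\sup_{f\in\mathcal F}|f|$.

**THEOREM 1.1** (Alexander (1987), Romo (1993)). Let $\mathcal F\subset\mathcal L_2(P)$ be a V-Č class satisfying Alexander's measurability conditions, with $F$ finite and $\sup_f|Pf|<\infty$. Its empirical process converges in law in $\ell^\infty(\mathcal F)$ to a Gaussian process $G_P$ with bounded, uniformly $\rho_2$-continuous paths if and only if

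(i) $x^2P\{F^*>x\}\to0$ as $x\to\infty$, and

(ii) for some Borel probability $\mu$ on $(\mathcal F,\rho_2)$, the quantity
$$\sup_{f\in\mathcal F}\int_0^\delta\Big(\log\frac1{\mu\{g:\rho_2(f,g)\le\varepsilon\}}\Big)^{1/2}d\varepsilon$$
is finite for $\delta=\infty$ and tends to $0$ with $\delta$.

The invariant that we study comes from Bartal (1996).

**DEFINITION 1.2.** The *separation modulus* $\mathrm{SEP}(T,\rho)$ of a pseudometric space is the infimum of the numbers $K$ with the following property. For every $\Delta>0$ there is a random partition of $T$ into cells of diameter at most $\Delta$ such that
$$Pr\{t\text{ and }t'\text{ lie in different cells}\}\le K\rho(t,t')/\Delta,\qquad t,t'\in T.$$

If $T$ embeds in $T'$ with bi-Lipschitz distortion $D$, then $\mathrm{SEP}(T)\le D\,\mathrm{SEP}(T')$.

The modulus of $\ell_p^n$ has order $n^\gamma$. This is due to Charikar, Chekuri, Goel, Guha and Plotkin (1998) for $p\le2$, and to Naor (2021) for $p>2$. For fixed $1<p\le2$, the largest modulus of an $n$-point subset of $L_p$ has order $(\log n)^{1/p}$; see Naor (2021), Section 1.7.6.

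The work closest to ours is Naor and Ren (2025). For $p\ge2$ they prove the bound $Cp^2(\log n)^{1/2}$ for $n$-point subsets of $L_p$, and the bound $C_p(\log\lambda)^{1/2}$ for $\lambda$-doubling subsets. None of these results covers V-Č classes: a class of dimension one can contain an infinite orthonormal set. Aliaga and Medina (2026) relate the modulus to other notions of metric dimension.

We need two standard tools. The coupling in part (b) below is of the kind used by Kleinberg and Tardos (2002).

**LEMMA 1.3.** (a) If $\alpha,\alpha'$ are probability vectors and $\mu_j,\mu_j'$ are probability measures, then
$$\Big\|\sum_j\alpha_j\mu_j-\sum_j\alpha'_j\mu'_j\Big\|_{TV}\le\sum_j|\alpha_j-\alpha_j'|+\sup_{j:\ \alpha_j\alpha_j'>0}\|\mu_j-\mu_j'\|_{TV}.$$

(b) Given any family $\{M_h\}$ of probabilities on a countable set, there are random points $\pi h$, on a common probability space, such that $M_h\{\pi h\}>0$ and $Pr\{\pi h\ne\pi h'\}\le\|M_h-M_{h'}\|_{TV}$.

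PROOF. For (a), split off the common weights $\min(\alpha_j,\alpha_j')$.

For (b), attach independent standard exponential variables $e_g$ to the points $g$, and let $\pi h$ minimize $e_g/M_h(g)$. On the null event where there is no unique minimizer, take any fixed atom of $M_h$. Write $M=M_h$ and $M'=M_{h'}$. For a common atom $g$, conditioning on $e_g$ gives
$$Pr\{\pi h=\pi h'=g\}=\Big(\sum_{u}\max\Big\{\frac{M(u)}{M(g)},\frac{M'(u)}{M'(g)}\Big\}\Big)^{-1}\ge\frac{\min(M,M')(g)}{\sum_u\max(M,M')(u)}.$$
The sum over $g$ of the right side is at least $1-\|M-M'\|_{TV}$. ∎

**LEMMA 1.4.** Let $Q,Q'$ be the laws of two Poisson processes whose finite intensities have densities $\ell,\ell'$ with respect to a measure $\eta$. For every measurable set $A$,
$$\|Q-Q'\|_{TV}\le2\Big(\int_A(\sqrt\ell-\sqrt{\ell'})^2d\eta\Big)^{1/2}+2\int_{A^c}|\ell-\ell'|\,d\eta.$$

PROOF. The restrictions to $A$ and $A^c$ are independent, so they may be treated separately. Let $H^2$ be the first integral. On $A$ the two laws have Hellinger affinity $e^{-H^2/2}$ (see Reiss (1993), Section 3.2), so their distance is at most $2(1-e^{-H^2})^{1/2}\le2H$. On $A^c$, couple the processes through a common part of density $\min(\ell,\ell')$. ∎

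## 2 Vapnik-Červonenkis classes and proportional shattering

The *V-Č dimension* $v(\mathcal F)$ is the supremum of the integers $n$ for which there are points $s_1,\dots,s_n$, levels $t_1,\dots,t_n$, and functions $f_\sigma\in\mathcal F$, $\sigma\in\{-1,1\}^n$, such that $\sigma_i(f_\sigma(s_i)-t_i)>0$ for all $i$ and $\sigma$. The class is a *V-Č class* if $v(\mathcal F)<\infty$. This agrees with the definition by graphs used in Theorem 1.1. Our proofs depend on a smaller parameter.

**DEFINITION 2.1.** The *proportional dimension* $d(\mathcal F)$ is defined in the same way, with the stronger requirement that, for some $a_1,\dots,a_n>0$,
$$a_i\le\sigma_i(f_\sigma(s_i)-t_i)\le2a_i\qquad\text{for all } i\text{ and }\sigma.\tag{2.1}$$

This is a variant of the scale-sensitive dimension of Kearns and Schapire (1994). The margins are free, but they bound the values from both sides. We have $d(\mathcal F)\le v(\mathcal F)$, with equality for classes of indicators. Neither number changes if we add a fixed function to all members of the class, or multiply them by a nonzero constant.

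The two dimensions can be far apart. Let $r_j$ be the coordinate functions on $\{-1,1\}^{\mathbf N}$. The class $\{4^{-j}r_j:j\ge1\}$ has $v=\infty$. It has $d=1$, because at any point one of the two intervals in (2.1) contains the value of at most one function.

In the rest of this section $d\ge1$ is an integer. The next proof uses the disambiguation procedure of Alon, Hanneke, Holzman and Moran (2021).

**LEMMA 2.2.** Assume $d(\mathcal F)\le d$. Let $s_1,\dots,s_n\in S$, let $I_1,\dots,I_n$ be nondegenerate compact intervals, and let $J\ge1$ be an integer. There is a family of at most $\exp(4Jn^{3/4}d^{1/4})$ tuples $(I_1',\dots,I_n')$ of intervals, with $|I_i'|=(3/4)^J|I_i|$, such that each $f\in\mathcal F$ satisfies, for one of these tuples,
$$f(s_i)\in I_i\ \Longrightarrow\ f(s_i)\in I_i',\qquad i=1,\dots,n.\tag{2.2}$$

PROOF. By iteration it suffices to treat $J=1$. Give $f$ the label $+$ at $i$ if $f(s_i)$ lies in the top quarter of $I_i$, the label $-$ if it lies in the bottom quarter, and no label otherwise.

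For $\mathcal G\subset\mathcal F$, let $w(\mathcal G)$ count the subsets of $\{1,\dots,n\}$ on which $\mathcal G$ realizes every pattern of signs. The empty set is counted when $\mathcal G\ne\emptyset$. By (2.1), each counted set has at most $d$ elements. Let $\mathcal G_i^\pm$ consist of the members of $\mathcal G$ with label $\pm$ at $i$. Then
$$w(\mathcal G)\ge w(\mathcal G_i^+)+w(\mathcal G_i^-).$$
Indeed, a set counted on the right omits $i$ and is counted on the left. If it is counted twice on the right, its union with $\{i\}$ is also counted on the left.

Given $f$, start with $\mathcal G=\mathcal F$ and go through $i=1,\dots,n$. At step $i$, predict the sign with the larger value of $w(\mathcal G_i^\pm)$, choosing $+$ in a tie. If $f$ has the opposite label, record that label and replace $\mathcal G$ by the corresponding subclass. Otherwise record the prediction and keep $\mathcal G$.

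The class $\mathcal G$ always contains $f$, and each replacement at least halves $w(\mathcal G)$. We use the elementary bound
$$\log\sum_{j\le x}\binom nj\le2\sqrt{nx},\qquad x\ge0.$$
It shows that there are at most $\log_2w(\mathcal F)\le3\sqrt{nd}$ replacements. Their positions determine the recorded string, so there are at most $\exp(4n^{3/4}d^{1/4})$ strings.

Let $I_i'$ be the upper three quarters of $I_i$ if $+$ is recorded at $i$, and the lower three quarters otherwise. The string agrees with every label of $f$, so (2.2) holds. ∎

This gives a one-sided uniform law of large numbers in which errors are measured relative to a fixed function.

**LEMMA 2.3.** For $0<\delta\le1/6$ there is a number $k_0(\delta)\ge1$ with the following property. Let $\mathcal G$ be a countable class with $d(\mathcal G)\le d$, let $\|h\|\le1$, and put $\lambda=|h|^pP$ and
$$A_g=\{|g-h|>5\delta|h|\},\qquad B_g=\{6\delta|h|<|g-h|\le3|h|/\delta\}.$$
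If $N$ is a Poisson process of intensity $k\lambda$, with $k\ge k_0(\delta)d$, then
$$V=\sup_{g\in\mathcal G}\big(\lambda(B_g)-k^{-1}N(A_g)\big)^+$$
satisfies $EV\le\delta$.

PROOF. Let $N'$ be an independent copy of $N$. By Jensen's inequality,
$$kEV\le E\sup_g\big(N'(B_g)-N(A_g)\big)^+.$$
Condition on the points $s_1,\dots,s_n$ of $N+N'$. Almost surely $h$ vanishes at none of them. Put $\varepsilon_i=1$ for the points of $N'$ and $\varepsilon_i=-1$ for those of $N$. These are independent Rademacher variables.

Apply Lemma 2.2 to the intervals $I_i$ with center $h(s_i)$ and length $6|h(s_i)|/\delta$. Choose $J=J(\delta)$ so that $|I_i'|\le\delta|h(s_i)|$. To each tuple associate the set $D$ of those $i$ for which $I_i'$ contains a point at distance more than $6\delta|h(s_i)|$ from $h(s_i)$. For the tuple belonging to $g$, (2.2) gives
$$s_i\in B_g\ \Longrightarrow\ i\in D\ \Longrightarrow\ s_i\in A_g.$$
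Hence $N'(B_g)-N(A_g)\le\sum_{i\in D}\varepsilon_i$.

The subgaussian maximal inequality, applied to these sets $D$ and the empty set, bounds the conditional expectation of the supremum by $(10Jn^{7/4}d^{1/4})^{1/2}$. Since $En\le2k$, we obtain $EV\le6J^{1/2}(d/k)^{1/8}$. ∎

We now associate a random sample with each function $h$. Its points are drawn from $|h|^pP$, and at each of them $h$ is observed with a small relative error.

Given $\delta$, fix a smooth function $\kappa\ge0$ supported in $[1-\delta,1+\delta]$, with $\int\kappa^2=1$. Put
$$\xi_a(y)=|a|^{(p-1)/2}\kappa(y/a)\quad(a\ne0),\qquad \xi_0=0,$$
so that $\int\xi_a^2(y)\,dy=|a|^p$. Let $Q_h$ be the law of the Poisson process on $S\times\mathbf R$ with intensity $k\,\xi_{h(s)}^2(y)\,P(ds)\,dy$. Its projection on $S$ has intensity $k|h|^pP$. Almost surely, all its points $(s,y)$ satisfy
$$h(s)\ne0,\qquad|y-h(s)|\le\delta|h(s)|.\tag{2.3}$$

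**LEMMA 2.4.** If $\|h\|\le1$ and $\|h'\|\le1$, then
$$\|Q_h-Q_{h'}\|_{TV}\le L\,k^\gamma\|h-h'\|,$$
where $L$ depends only on $p$ and $\delta$. For fixed $\delta$, it is bounded over $1\le p\le2$.

PROOF. We let $L$ change from line to line. For $a\ne0$, the derivative of $a\mapsto\xi_a$ in $L_2(\mathbf R)$ has norm at most $L|a|^{p/2-1}$. Consequently, with $u=\max(|a|,|b|)>0$,
$$\int(\xi_a-\xi_b)^2\le L|a-b|^2u^{p-2},\qquad\int|\xi_a^2-\xi_b^2|\le L|a-b|u^{p-1}.\tag{2.4}$$
For the first inequality, integrate the derivative if $|a-b|\le u/2$, and bound the left side by $4u^p$ otherwise. The second follows by the Cauchy-Schwarz inequality.

Now let $u=\max(|h|,|h'|)$ and $\varepsilon=\|h-h'\|$. We may assume $\varepsilon>0$ and disregard the set $\{u=0\}$. If $p\ge2$, Hölder's inequality gives $\int|h-h'|^2u^{p-2}dP\le2\varepsilon^2$. The result follows from (2.4) and Lemma 1.4, applied with the whole space.

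If $p<2$, put $\theta=k^{1/p}\varepsilon$ and $A=\{|h-h'|\le\theta u\}$. Then
$$k\int_A|h-h'|^2u^{p-2}dP\le k\theta^{2-p}\varepsilon^p=\theta^2,$$
$$k\int_{A^c}|h-h'|u^{p-1}dP\le k\theta^{1-p}\varepsilon^p=\theta.$$
Lemma 1.4, applied with $A\times\mathbf R$, gives the bound $L\theta$. ∎

The next proposition is the main step. A sample of size proportional to $d$ is enough to estimate $h$, and the law of that sample depends on $h$ with a Lipschitz constant of order only $d^\gamma$.

**PROPOSITION 2.5.** There are constants $\tau_p\in(0,1)$ and $C_p$ with the following property. Let $\mathcal F_0\subset\mathcal L_p(P)$ be countable with $d(\mathcal F_0)\le d$, let $g_0\in\mathcal L_p(P)$, and let $R>0$. To every $h$ satisfying
$$\|h-g_0\|\le R,\qquad\operatorname{dist}(h,\mathcal F_0)<\tau_pR,$$
one can assign a probability $m_h$ on $\mathcal F_0$, supported within distance $R/2$ of $h$, in such a way that
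$$\|m_h-m_{h'}\|_{TV}\le C_pd^\gamma\|h-h'\|/R.$$

PROOF. By translation and scaling, assume $g_0=0$ and $R=1$. The number $\delta\le1/6$ will be chosen below. Put $\tau_p=\delta^2$, $k=k_0(\delta)d$, and $\mathcal G=\{g\in\mathcal F_0:\|g\|\le2\}$. We write $b_p$ for constants that do not depend on $\delta$.

For a finite configuration $z$ in $S\times\mathbf R$ and $g\in\mathcal G$, let
$$n_z(g)=\sharp\{(s,y)\in z:|g(s)-y|>3\delta|y|\},\qquad \Psi_z(g)=\frac{n_z(g)}k+\frac12\|g\|^p.$$
Let $\hat g=\hat g(z)$ be the first element, in a fixed enumeration of $\mathcal G$, such that $\Psi_z(\hat g)<\inf\Psi_z+\delta$. This estimator is measurable and does not depend on $h$.

Fix $h$ as in the statement. Let $z$ have law $Q_h$, let $N$ be its projection on $S$, and use the notation of Lemma 2.3. By (2.3),
$$N(A_g)\le n_z(g)\le N\{|g-h|>\delta|h|\}.\tag{2.5}$$
Choose $g^*\in\mathcal G$ with $\|g^*-h\|<\delta^2$. Then $\lambda\{|g^*-h|>\delta|h|\}\le\delta^p\le\delta$ and $\|g^*\|^p\le\|h\|^p+b_p\delta$. Therefore
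$$E\Psi_z(\hat g)\le E\Psi_z(g^*)+\delta\le\tfrac12\|h\|^p+b_p\delta.\tag{2.6}$$

For a lower bound, let $U=\{|\hat g-h|>6\delta|h|\}$. On $U\setminus B_{\hat g}$ we have $|h|<\delta|\hat g-h|/3$. Since $\|\hat g-h\|\le3$, this set has $\lambda$-measure at most $\delta$. By (2.5),
$$n_z(\hat g)/k\ge\lambda(U)-\delta-V.$$
Outside $U$ we have $|\hat g|^p\ge(1-6p\delta)|h|^p$, so
$$\|\hat g\|^p\ge\|h\|^p-\lambda(U)-6p\delta+\int_U|\hat g|^pdP.$$
Together these give
$$\Psi_z(\hat g)\ge\tfrac12\|h\|^p+\tfrac12\int_U(|h|^p+|\hat g|^p)\,dP-V-(1+3p)\delta.\tag{2.7}$$
From (2.6), (2.7) and $EV\le\delta$, we get
$$E\|\hat g-h\|^p\le(6\delta)^p+2^{p-1}E\int_U(|h|^p+|\hat g|^p)\,dP\le b_p\delta.$$
Choose $\delta$ so that the last expression is at most $4^{-p}/2$. One value works for all $p\in[1,2]$. Then $Q_h\{\|\hat g-h\|\le1/4\}\ge1/2$.

It remains to discard the bad outcomes without losing the Lipschitz dependence. Let $\chi(x)=\min\{1,(2-4x)^+\}$ and
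$$\alpha_h(g)=Q_h\{\hat g=g\}\,\chi(\|h-g\|),\qquad g\in\mathcal G.$$
The measure $\alpha_h$ has mass at least $1/2$ and is supported within distance $1/2$ of $h$. By Lemma 2.4,
$$\|\alpha_h-\alpha_{h'}\|_{TV}\le\|Q_h-Q_{h'}\|_{TV}+4\|h-h'\|\le C_pd^\gamma\|h-h'\|.$$
Let $m_h$ be $\alpha_h$ divided by its mass. This multiplies the last bound by at most $4$. ∎

## 3 Results

We pass from one scale to all scales by localization and induction, a scheme used by Naor and Ren (2025). Their local step is based on the Mazur map, and $a\mapsto\xi_a$ can be viewed as a vector-valued version of that map. Our local step uses no bound on cardinality or covering numbers in $L_p(P)$.

**THEOREM 3.1.** Let $1\le p<\infty$, and let $\mathcal F\subset\mathcal L_p(P)$ be nonempty with $d(\mathcal F)\le d$, where $1\le d<\infty$. For every $\Delta>0$ there is a random map $\pi$ from
$$\mathcal H_\Delta=\{h\in\mathcal L_p(P):\operatorname{dist}(h,\mathcal F)<\tau_p\Delta\}$$
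into a countable subset of $\mathcal F$ such that, for all $h,h'\in\mathcal H_\Delta$,
$$\|h-\pi h\|\le\Delta,\qquad Pr\{\pi h\ne\pi h'\}\le C_pd^\gamma\,\frac{\|h-h'\|}\Delta.$$
Consequently $\mathrm{SEP}(\mathcal F,\rho_p)\le C_pd^\gamma$. In particular, every V-Č class in $\mathcal L_2(P)$ satisfies
$$\mathrm{SEP}(\mathcal F,\rho_2)\le C\,v(\mathcal F)^{1/2}.$$

PROOF. Let $\mathcal F_0$ be a countable dense subset of $\mathcal F$, and let $K=C_pd^\gamma$ be the constant in Proposition 2.5. For $j\ge1$ and $g\in\mathcal F_0$, let $m_h^{j,g}$ be the measures given by that proposition with center $g$ and radius $2^j\Delta$.

For $h\in\mathcal H_\Delta$ with $\|h-g\|\le2^j\Delta$, define probabilities $M_h^{j,g}$ recursively. Let $M_h^{0,g}$ be the unit mass at $g$, and put
$$M_h^{j,g}=\sum_{g'}m_h^{j,g}(g')\,M_h^{j-1,g'}.$$
This makes sense because $m_h^{j,g}$ is supported within distance $2^{j-1}\Delta$ of $h$. Each $M_h^{j,g}$ is supported within distance $\Delta$ of $h$. By Lemma 1.3(a) and induction, whenever both measures are defined,
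$$\|M_h^{j,g}-M_{h'}^{j,g}\|_{TV}\le\sum_{i=1}^j\frac{K\|h-h'\|}{2^i\Delta}\le\frac{K\|h-h'\|}\Delta.$$

The class may be unbounded, so the initial radius must vary with $h$. The functions $\varphi_j(x)=(1-|x-j|)^+$, $j\in\mathbf Z$, sum to one and satisfy
$$\sum_j|\varphi_j(x)-\varphi_j(x')|\le2|x-x'|.\tag{3.8}$$
Fix $g_0\in\mathcal F_0$ and put
$$x(h)=1+\log_2\max\{1,\|h-g_0\|/\Delta\},\qquad M_h=\sum_j\varphi_j(x(h))\,M_h^{j,g_0}.$$
A term with positive weight has $j\ge1$ and $\|h-g_0\|<2^j\Delta$, so $M_h$ is well defined. By (3.8) and Lemma 1.3(a),
$$\|M_h-M_{h'}\|_{TV}\le(K+3)\|h-h'\|/\Delta.\tag{3.9}$$
Lemma 1.3(b) now provides $\pi$. Its fibers partition $\mathcal F$ into cells of diameter at most $2\Delta$. ∎

We turn to the converse. Let $\mathrm{SEP}^*_p(\mathcal F)$ be the supremum of $\mathrm{SEP}(\mathcal F,\rho_p^P)$ over all $P$ such that $\mathcal F\subset\mathcal L_p(P)$.

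**THEOREM 3.2.** Let $1\le p<\infty$, and let $\mathcal F$ be any class of measurable real functions with at least two members.

(a) $\mathrm{SEP}_p^*(\mathcal F)$ is finite if and only if $d=d(\mathcal F)$ is finite. In that case
$$c\Big(\frac d{\log2d}\Big)^{1/p}\le\mathrm{SEP}_p^*(\mathcal F)\le C_pd^\gamma.$$

(b) The upper bound has the optimal order. For $p\le2$, every V-Č class of indicators satisfies $\mathrm{SEP}_p^*(\mathcal F)\ge c\,v(\mathcal F)^{1/p}$. For $p\ge2$ and every $n\ge1$, some class has $v(\mathcal F)\le n$ and $\mathrm{SEP}_p^*(\mathcal F)\ge c\,n^{1/2}$.

(c) For $p\le2$ the lower bound also has the optimal order. For every $n\ge1$, some class has $d(\mathcal F)=v(\mathcal F)=n$ and $\mathrm{SEP}_p^*(\mathcal F)\le C(n/\log2n)^{1/p}$.

PROOF. (a) The upper bound is Theorem 3.1. Suppose that (2.1) holds for some $n\ge1$. It suffices to find $P$ for which the modulus is at least $c(n/\log2n)^{1/p}$. We adapt the entropy proof of the edge-isoperimetric inequality for the cube.

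Put $m=\lfloor n/(20\log_22n)\rfloor$. A space containing two points at positive distance has modulus at least one, so we may assume $m\ge1$. Let $\sigma$ be uniform on $\{-1,1\}^n$, and let
$$x_i(\sigma)=(f_\sigma(s_i)-t_i)/a_i\in[-2,-1]\cup[1,2].$$
Divide this range into $2n$ intervals of length $1/n$, and let $Y_i$ be the interval containing $x_i(\sigma)$. Then $Y_i$ determines $\sigma_i$. We write $H$ for entropy and $I$ for mutual information, both in bits.

If $B$ is a set of $m-1$ indices, independence of the signs gives
$$\sum_{i\notin B}I(\sigma_i;Y_B)\le H(Y_B)\le n/20.$$
The sum has at least $n/2$ terms. Averaging over $B$ and $i$, we find a set $A$ of $m$ indices such that
$$\frac1m\sum_{i\in A}H(\sigma_i\mid Y_{A\setminus\{i\}})\ge0.9.\tag{3.10}$$
Let $P$ give the points $s_i$, $i\in A$, masses proportional to $a_i^{-p}$. After rescaling, the distance between $f_\sigma$ and $f_{\sigma'}$ is
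$$\Big(\sum_{i\in A}|x_i(\sigma)-x_i(\sigma')|^p\Big)^{1/p}.$$

For each possible value $y$ of $Y=Y_A$, select one function $f_\sigma$ producing it, and call it $f^y$. Choose $i$ uniformly in $A$, independently of $\sigma$, and put $W=(i,Y_{A\setminus\{i\}})$. Let $Y'$ be a conditionally independent copy of $Y$ given $W$. The distance between $f^Y$ and $f^{Y'}$ is at most $4+m/n\le5$.

Consider any fixed partition into cells of diameter at most $\Delta=2(m/10)^{1/p}$. Let $Z$ and $Z'$ be the cells of $f^Y$ and $f^{Y'}$. Sign vectors occurring in one cell differ in at most $m/10$ places of $A$, so a cell contains at most $2^{m/2}$ sign patterns on $A$. By the chain rule,
$$\sum_{j\in A}H(\sigma_j\mid Y_{A\setminus\{j\}},Z)\le H(\sigma_A\mid Z)\le m/2.$$
Together with (3.10), this gives $I(\sigma_i;Z\mid W)\ge0.4$.

Let $\zeta$ be the indicator of $\{Z\ne Z'\}$ and let $q=E\zeta$. Given $W$, the variable $Z'$ is independent of $(\sigma_i,Z)$. Hence
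$$0.4\le I(\sigma_i;Z\mid W,Z')\le H(\zeta)+I(\sigma_i;Z\mid W,Z',\zeta)\le H(\zeta)+q.$$
The last step holds because $Z$ is known when $\zeta=0$, and $\sigma_i$ carries at most one bit. It follows that $q\ge1/20$.

Averaging over a random partition with constant $K$ gives $1/20\le5K/\Delta$. Thus $K\ge m^{1/p}/500$, which proves (a).

(b) When $x_i(\sigma)=\sigma_i$, inequality (3.10) holds with all the indices, so the same argument works with $m=n$. It gives
$$\mathrm{SEP}(\{-1,1\}^n,\ell_p)\ge n^{1/p}/500.\tag{3.11}$$
This proves the assertion about indicators.

For $p\ge2$, let $P$ be the standard Gaussian law on $\mathbf R^n$, and let $\mathcal F$ consist of the $2^n$ functions $s\mapsto\langle\sigma,s\rangle$. Then $v(\mathcal F)\le n$, and $\rho_p$ is proportional to the Euclidean distance on the cube. Apply (3.11) with exponent $2$.

(c) Let $S=\{1,\dots,n\}$ and $f_\sigma(i)=\sigma_iU_{\sigma,i}$, where the $U_{\sigma,i}$ are independent and uniform on $[1,2]$. Every realization has $d=v=n$.

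Put $\eta_j=8^{-n/j}/4$. The probability that some two of the functions differ by at most $\eta_j$ at $j$ or more points is at most $4^n2^n(2\eta_j)^j=2^{-j}$. We can therefore fix a realization in which this happens for no $j\le n$.

Given $P$ and $\Delta$, relabel the points so that their masses satisfy $w_1\ge\dots\ge w_n$. Let $j\ge0$ be the least index with $\sum_{i>j}w_i\le(\Delta/8)^p$. If $j=0$, a single cell suffices. Otherwise two partitions are available.

First, apply Theorem 3.1 at scale $\Delta/2$ to the functions $f1_{\{1,\dots,j\}}$. The remaining coordinates add at most $\Delta/2$ to each diameter. This gives a partition of $\mathcal F$ with constant $Cj^{1/p}$.

Second, distinct functions are at distance at least
$$\eta_j\Big(\sum_{i\ge j}w_i\Big)^{1/p}>\eta_j\Delta/8.$$
So the partition into singletons has constant at most $32\cdot8^{n/j}$.

Use the first partition if $j\le12n/\log_22n$. Otherwise use the second, whose constant is then at most $32(2n)^{1/4}$. For $p\le2$, both constants are at most $C(n/\log2n)^{1/p}$. ∎

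Theorem 3.1 covers a neighborhood of the class, so it also yields an extension theorem by the method of Lee and Naor (2005).

**COROLLARY 3.3.** Under the hypotheses of Theorem 3.1, every $1$-Lipschitz map $\Phi$ from $(\mathcal F,\rho_p)$ into a Banach space extends to all of $\mathcal L_p(P)$ with Lipschitz constant at most $C_pd^\gamma$.

PROOF. Put $r(h)=\operatorname{dist}(h,\mathcal F)$, and extend $\Phi$ by continuity to $\{r=0\}$. For $j\in\mathbf Z$, let $M_h^{(j)}$ be the measures in (3.9) for $\Delta=2^{j+1}/\tau_p$. When $r(h)>0$, define
$$\mu_h=\sum_j\varphi_j(\log_2r(h))\,M_h^{(j)},\qquad\Phi(h)=\int\Phi\,d\mu_h.$$
Only terms with $r(h)/2<2^j<2r(h)$ occur. Thus $\mu_h$ is well defined and is supported within distance $4r(h)/\tau_p$ of $h$.

Let $r=r(h)\ge r(h')$ and $\varepsilon=\|h-h'\|$. If $\varepsilon\ge r/2$, the two values of $\Phi$ differ by at most $\varepsilon+8r/\tau_p\le C_p\varepsilon$.

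If $\varepsilon<r/2$, then $r(h')>r/2$. By (3.8), (3.9) and Lemma 1.3(a),
$$\|\mu_h-\mu_{h'}\|_{TV}\le C_pd^\gamma\varepsilon/r.$$
Both measures are supported in one set of diameter at most $10r/\tau_p$, and the required bound follows. ∎

We finally return to Theorem 1.1. Call a class *centered* if $Pf=0$ for all its members. For such a class, $\rho_2$ is the canonical metric of $G_P$. Part (a) below is elementary, and shows that even dimension one allows every compact ultrametric space compatible with the theorem. Parts (b) and (c) show what Theorem 3.1 excludes.

**COROLLARY 3.4.** (a) Every compact ultrametric space satisfying condition (ii) is isometric to $(\mathcal F,\rho_2)$ for a centered class with $v(\mathcal F)\le1$ that satisfies the central limit theorem.

(b) Let $1\le v\le n$. The least distortion with which the Euclidean cube $\{-1,1\}^n$ embeds in a space $(\mathcal F,\rho_2^P)$ with $v(\mathcal F)\le v$ lies between $c(n/v)^{1/2}$ and $C(n/v)^{1/2}$.

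(c) Let $a_1\ge a_2\ge\dots>0$ be summable, and let $g_j$ be independent standard normal variables. The canonical metric of the process
$$Z(t)=\sum_ja_jt_jg_j,\qquad t\in\{-1,1\}^{\mathbf N},$$
is bi-Lipschitz equivalent to that of the limit $G_P$ of some centered V-Č class if and only if there is an $m$ such that $a_{j+m}\le a_j/2$ for all $j$.

PROOF. (a) Let $r_1>r_2>\dots$ be the nonzero distances in the space $T$. They either tend to zero or form a finite list, which we then end with $0$. Enumerate by $\alpha=1,2,\dots$ the pairs consisting of an index $l$ with $r_l>0$ and an open ball of radius $r_l$. Let $B_\alpha$ be that ball, and put $b_\alpha=((r_l^2-r_{l+1}^2)/2)^{1/2}$. There are finitely many balls of each radius, so $b_\alpha\to0$ if the enumeration is infinite.

Let $P$ be Lebesgue measure on $[0,1]$, and choose disjoint intervals of lengths $4^{-\alpha}$. Let $\phi_\alpha$ equal $2^\alpha$ and $-2^\alpha$ on the two halves of the $\alpha$-th interval, and vanish elsewhere. These functions are centered and orthonormal. Put
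$$f_t=\sum_\alpha b_\alpha1_{B_\alpha}(t)\phi_\alpha,\qquad t\in T.$$
The sum for $\rho_2(f_t,f_{t'})^2$ telescopes, and shows that $t\mapsto f_t$ is an isometry.

Two balls are nested or disjoint. Hence the class takes at most three pairs of values at any two points, and $v\le1$. The measurability conditions hold because $t\mapsto f_t(s)$ is continuous on the compact space $T$ for each $s$.

If $P\{F>x\}>0$, let $\alpha$ be the first index with $b_\alpha2^\alpha>x$. Then $x^2P\{F>x\}\le\frac43b_\alpha^2$. This proves (i), and Theorem 1.1 applies.

(b) The lower bound follows from (3.11) and Theorem 3.1.

For the upper bound, split the coordinates into $v$ nonempty blocks of size at most $\lceil n/v\rceil$. Let $S$ be the disjoint union of the sets of sign patterns on the blocks, with the uniform law. Send $t$ to the indicator of the set of its $v$ block patterns. This class has dimension at most $v$. Its squared distances are proportional to the number of blocks on which two vectors differ, so the distortion is at most $\lceil n/v\rceil^{1/2}$.

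(c) If no such $m$ exists, the index space contains Euclidean cubes of every dimension with distortion at most $2$. Part (b) then excludes every V-Č class.

If $m$ exists, then $\sum_{l\ge j}a_l^2\le\frac43ma_j^2$. The canonical metric is therefore bi-Lipschitz equivalent to the compact ultrametric $a_{j(t,t')}$, where $j(t,t')$ is the first index at which $t$ and $t'$ differ. The series defining $Z$ converges uniformly almost surely, so $Z$ has bounded, uniformly continuous paths. By Talagrand (1987), the canonical metric of such a process satisfies (ii). This condition is bi-Lipschitz invariant, and (a) applies. ∎

**REMARKS.** (a) The random maps are compatible with the discrete majorizing measures used by Romo (1993). Let $\mathcal F$ be a V-Č class and let $\mu$ be such a measure, with maps $\pi_q$ of finite range satisfying $\rho_2(f,\pi_qf)\le2^{-q}$. Take $\pi$ from Theorem 3.1 with $\Delta=2^{-q}$. Let $\tilde\pi_qf$ be the point of $\pi_q\mathcal F$ of largest mass within distance $2^{1-q}$ of $\pi f$, with ties broken in a fixed order. Since $\pi_qf$ is a candidate,
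$$\rho_2(f,\tilde\pi_qf)\le3\cdot2^{-q},\qquad\mu\{\tilde\pi_qf\}\ge\mu\{\pi_qf\},$$
$$Pr\{\tilde\pi_qf\ne\tilde\pi_qg\}\le C\,v(\mathcal F)^{1/2}\,2^q\rho_2(f,g).$$

(b) Centering matters when the results are read as statements about $G_P$. Adding suitable constants to the members of a finite class of bounded functions makes it totally ordered, hence of dimension at most one, and leaves $G_P$ unchanged.

(c) A linear space of dimension $n$ has $v\le n$, and a class of $n$ functions has $v\le\log_2n$. For fixed $p$, Theorem 3.1 therefore contains the upper bounds for $\ell_p^n$ and for finite sets quoted in Section 1. The vectors of $\ell_p$ with at most $k$ nonzero coordinates have $v\le k$, so their modulus is at most $C_pk^\gamma$.

(d) We have not optimized $C_p$ as $p\to\infty$, and we make no claim that Corollary 3.3 is sharp. Theorem 3.2 characterizes classes of functions. For an abstract metric space, we have shown only that a finite separation modulus is necessary for it to be the index space in Theorem 1.1.
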